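\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\st}{:\;}
\newcommand{\spcl}[1]{\mathcal{S}(#1)}
\newcommand{\spclt}[2]{\mathcal{S}^{#2}(#1)}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\begin{document}

\begin{center}
\LARGE Finite split rank: a proof by floor plus ceiling
\\[\baselineskip]
\large Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof that finitely many split closures take any rational
polyhedron to its integer hull. To each point violating a given inequality of
the integer hull we attach an integer vector with entries of the form
$\lfloor wx\rfloor+\lceil wx\rceil$. Only finitely many such vectors occur, and
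every split closure eliminates the lexicographically largest one that remains.
The proof uses no induction on the dimension, no limits, and neither faces nor
polyhedrality of the closures.
\end{abstract}

For a convex set $K\subseteq\R^n$, the \emph{split closure} of $K$ is the convex
set
\begin{equation}\label{closure}
\spcl{K}:=\bigcap_{w\in\Z^n}\conv\big(\{x\in K\st wx\in\Z\}\big)\,.
\end{equation}
This is the form in which Pashkovich~\cite{Pashkovich} writes the closure of
Cook, Kannan and Schrijver~\cite{CKS}. It agrees with the definition by
disjunctions $wx\le\delta$ or $wx\ge\delta+1$, $\delta\in\Z$, because a segment
joining the two sides of a disjunction meets both bounding hyperplanes.

Put $\spclt{K}{0}:=K$ and $\spclt{K}{t+1}:=\spcl{\spclt{K}{t}}$. These sets
decrease with $t$, and each of them contains $\conv(K\cap\Z^n)$. The least $t$
with $\spclt{K}{t}=\conv(K\cap\Z^n)$ is called the \emph{split rank} of $K$.

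\begin{theorem}\label{main}
If $Q\subseteq\R^n$ is a rational polyhedron, then
$\spclt{Q}{t}=\conv(Q\cap\Z^n)$ for some integer $t\ge 0$.
\end{theorem}

Three earlier routes to Theorem~\ref{main} are known to us. The classical one
deduces it from the finiteness of the Chv\'atal rank, due to
Chv\'atal~\cite{Chvatal} and Schrijver~\cite{Schrijver}. Schrijver's proof is an
induction on the dimension, and it needs a lemma comparing the closure of a face
with the closure of the whole polyhedron. Pashkovich~\cite{Pashkovich} argues
with splits directly. He builds auxiliary directions with recursively chosen
large coefficients, shows that the maximum in each direction eventually
stabilizes at an integer, and then proves by induction that the optimal faces
are nested. Recently, Bhardwaj and Narayanan~\cite{BN} obtained the much
stronger result that the split rank is polynomial in the encoding length of $Q$.
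Their proof combines a logarithmic barrier with a transference theorem of
Banaszczyk.

The proof below shares its preparation with~\cite{Pashkovich}.
Claims~\ref{system} and~\ref{directions} are streamlined forms of steps taken
there: one treats a single inequality at a time and uses lattice directions
orthogonal to the relevant recession cone. Ordering points lexicographically,
with the objective first, and cutting on the first fractional coordinate is the
idea of Gomory's finiteness proof for his cutting plane algorithm~\cite{Gomory}.
The closest counting argument we know is that of Conforti, De Santis, Di Summa
and Rinaldi~\cite{CDDR}, who count lexicographic roundings of the points of a
compact set; their cuts need not be split cuts. Our contribution is the
potential~\eqref{potential} together with Claim~\ref{step}, which is read off
from a single convex combination in~\eqref{closure}. It replaces the auxiliary
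directions, the stabilization and the induction on faces all at once.

As in~\cite{Pashkovich}, we rely on the theorems of Minkowski--Weyl and of Meyer
and on a basic fact about lattices. Each is stated where it is used, and none is
about cutting planes.

\section{Proof of the main result}

Let $Q\subseteq\R^n$ be a rational polyhedron, which we may take to be nonempty,
and write $P:=\conv(Q\cap\Z^n)$.

\begin{claim}\label{system}
The set $P$ is described by finitely many inequalities $cx\le\alpha$, with
$c\in\Z^n$ and $\alpha\in\Z$, each satisfying $cr\le0$ for all $r\in\rec(Q)$.
\end{claim}

\begin{proof}
If $P$ is empty, take the single inequality $0x\le-1$. Otherwise $P$ is a
rational polyhedron with $\rec(P)=\rec(Q)$, by Meyer's theorem
(\cite{Meyer}, see \cite[Theorem~4.30]{CCZ}), and any integral system
describing $P$ will do.
\end{proof}

Fix one of these inequalities and let
$$V:=\{x\in Q\st cx>\alpha\}$$
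be the set of points violating it. Note that $V$ has no integral point. Since
there are finitely many inequalities and the sets $\spclt{Q}{t}$ decrease, it
suffices to find $t$ with $\spclt{Q}{t}\cap V=\varnothing$. We may assume
$V\ne\varnothing$.

\begin{claim}\label{directions}
There are vectors $w_0,w_1,\ldots,w_k\in\Z^n$ with $w_0=c$ such that
\begin{itemize}
\item[(a)] each function $x\mapsto w_ix$ is bounded on $V$;
\item[(b)] for every $x\in V$, some $w_ix$ is not an integer.
\end{itemize}
\end{claim}

When $Q$ is bounded, the unit vectors serve as $w_1,\ldots,w_n$. In general we
first project out the unbounded directions.

\begin{proof}
By the Minkowski--Weyl theorem (see \cite[Chapter~3]{CCZ}), the nonempty
rational polyhedron $\{x\in Q\st cx\ge\alpha\}$ equals
$B+\cone(r_1,\ldots,r_m)$ for a polytope $B$ and integral vectors
$r_1,\ldots,r_m$. Each $r_j$ lies in $\rec(Q)$ and has $cr_j\ge0$, so $cr_j=0$
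by Claim~\ref{system}.

Let $L$ be the linear span of $r_1,\ldots,r_m$. The abelian group
$\Z^n/(L\cap\Z^n)$ is finitely generated and torsion-free, hence isomorphic to
some $\Z^k$. The quotient map is then given by an integral $k\times n$ matrix
$W$ with $W\Z^n=\Z^k$. Moreover $\ker W=L$, as these two rational subspaces have
the same integral points. Let $w_1,\ldots,w_k$ be the rows of $W$.

All of $w_0,\ldots,w_k$ vanish on $L$, and $V\subseteq B+L$. This gives~(a).
For~(b), suppose that $x\in V$ and $Wx\in\Z^k$. Choose $z\in\Z^n$ with $Wz=Wx$,
and write $z-x=\sum_j\mu_jr_j$. Then
$$z-\sum_j\lfloor\mu_j\rfloor r_j\;=\;x+\sum_j(\mu_j-\lfloor\mu_j\rfloor)\,r_j\,.$$
The left side is integral and the right side lies in $V$, a contradiction.
\end{proof}

For $s\in\R$ let $\sigma(s):=\lfloor s\rfloor+\lceil s\rceil$. Thus $\sigma$
takes the value $2p$ at an integer $p$ and the value $2p+1$ on the open interval
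$(p,p+1)$. In particular,
\begin{equation}\label{strict}
\sigma(s)<\sigma(s')\quad\text{whenever $s<s'$ and at least one of $s,s'$ is an integer.}
\end{equation}
Define the \emph{potential} of a point $x\in V$ to be
\begin{equation}\label{potential}
\Phi(x):=\big(\sigma(w_0x),\,\sigma(w_1x),\,\ldots,\,\sigma(w_kx)\big)\in\Z^{k+1}.
\end{equation}

\begin{claim}\label{step}
For every $t\ge0$ and every $x\in\spclt{Q}{t+1}\cap V$, there is
$y\in\spclt{Q}{t}\cap V$ such that $\Phi(y)$ is lexicographically larger than
$\Phi(x)$.
\end{claim}

\begin{proof}
Let $i$ be the first index with $w_ix\notin\Z$; it exists by
Claim~\ref{directions}(b). By~\eqref{closure}, $x$ is a convex combination, with
positive coefficients, of a finite set $Y\subseteq\spclt{Q}{t}$ on which $w_i$
takes integer values. Let $j$ be the first index such that $w_jy\ne w_jx$ for
some $y\in Y$. The index $i$ has this property, so $j\le i$. As $w_jx$ is a
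weighted average of the numbers $w_jy$, $y\in Y$, we can choose $y\in Y$ with
$$w_0y=w_0x,\quad\ldots,\quad w_{j-1}y=w_{j-1}x,\qquad w_jy>w_jx\,.$$
Since $w_0=c$, we have $cy\ge cx>\alpha$, and so $y\in V$. If $j<i$ then $w_jx$
is an integer, and if $j=i$ then $w_jy$ is an integer. In both cases
\eqref{strict} gives $\sigma(w_jy)>\sigma(w_jx)$, while the earlier entries of
$\Phi(y)$ and $\Phi(x)$ coincide.
\end{proof}

By Claim~\ref{directions}(a), $\Phi$ takes a finite number $N$ of values on $V$.
Starting from a point of $\spclt{Q}{N}\cap V$ and applying Claim~\ref{step} $N$
times, we would obtain $N+1$ points of $V$ with distinct potentials. Hence
$\spclt{Q}{N}\cap V=\varnothing$, and Theorem~\ref{main} is proved.\qed

\end{document}
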